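# CO blob lattices as optimal states of a laminar Hebbian model of V1 in the limit of short-range excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

The cytochrome oxidase (CO) blobs of macaque V1 are oval, regularly spaced, and centered in the ocular dominance (OD) columns. We derive these properties, in a limiting regime, from the objective function of Oster's two-layer Hebbian model. We assume straight OD columns, weak lateral coupling, a low enough ceiling on the koniocellular weights, a koniocellular drive tuned near the onset of blob formation, and a periodic domain that fits the lattice. We also assume that an explicit coupling between adjacent columns exceeds a threshold in magnitude.

As the range of excitation tends to zero, the optimal states among all weight distributions become lattices of blobs of equal area. Each blob is centered in a column, driven by that column's eye, and elongated along the column. Negative coupling gives a rectangular lattice. Positive coupling gives a staggered lattice, for blob spacings below $2\sqrt3$ column widths.

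The main step is a sharp inequality for measures on equally spaced parallel lines. It also shows that the staggered lattice is universally optimal among configurations of its density on these lines exactly when the spacing ratio is at most $2\sqrt3$. The staggered case uses the recent Gaussian minorants for the triangular lattice. We do not prove that learning reaches the optimum.

## 1 Introduction

Staining the superficial layers of macaque primary visual cortex for cytochrome oxidase reveals a regular array of oval blobs. They form rows along the midlines of the OD columns [1, 2], and they receive the koniocellular (K) input from the thalamus. A developmental theory has to explain why this input breaks into separate patches, why the patches lie on the midlines, and how different rows become ordered relative to one another.

The columns themselves are usually attributed to Hebbian competition under short-range excitation and long-range inhibition [3, 4]. Bressloff and Oster [5] studied how columns align with a blob lattice that is given in advance. Nakagama and Tanaka [6] generated both patterns in simulations of a thermodynamic model. Oster [7] introduced a laminar model in which layer 2/3 inherits its OD map from layer 4C, and the K afferents compete with the vertical projection. His simulations give centered blobs. He argues heuristically that the pattern in each column is almost one-dimensional, and that interactions between columns should align the rows. That analysis does not determine the alignment, or whether the model favors a lattice at all.

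In this paper we answer both questions for the global optimum of the model, when the blobs are small and under the conditions of section 2. No form is assumed for the weights. The number, position, area and eye preference of the blobs all follow from optimality (Theorem 1).

The limit problem concerns repelling masses of arbitrary sizes on parallel lines. Earlier work on such geometries compares lattices [8, 9] or stackings of rigid layers [10]. Cohn and Kumar [11] proved that equal spacing on a single line is *universally optimal*: it minimizes every energy that is completely monotone in the squared distance. After partial results such as [12], OpenAI [13] proved the same for the triangular lattice in the plane; see also [14]. For lines a distance $a$ apart, with one point per length $d$, this settles the two ratios $d/a=2/\sqrt3$ and $2\sqrt3$ at which the staggered lattice is triangular.

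We prove a comparison of theta functions that carries the auxiliary function of [13] from the single ratio $2\sqrt3$ to all smaller ratios. It allows unequal masses, and different couplings between same-eye and opposite-eye rows (Theorem 2). The resulting range of universal optimality is exact (Theorem 3).

Our passage from weights to point masses follows the small volume fraction method of Choksi and Peletier [15]. The closest droplet result is Muratov's proof of exact triangular crystallization in a liquid drop model [16]. There the droplet size is fixed at a higher order than the arrangement. Here size and arrangement enter at the same order and must be found together.

## 2 Developmental model

### 2.1 Reduced two-layer model

The cortex is the torus $\Sigma=(\mathbb R/N_1a\mathbb Z)\times(\mathbb R/L\mathbb Z)$, with $N_1$ even and points $r=(x,y)$. Layer 4C carries straight columns with midlines $x=ja$. Even $j$ belong to the left eye and odd $j$ to the right. The drive that layer 4C passes upward from each eye is described by $\chi_L(x)$ and $\chi_R(x)$.

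**(A1)** The function $\chi_L$ is smooth, positive, even and $2a$-periodic, with $\chi_R(x)=\chi_L(x-a)$ and $\chi_L^2+\chi_R^2=1$. Its maximum is attained only on $2a\mathbb Z$, and $\chi_L''(0)<0$.

The choice in [7], where $\chi_L^2$ is a Gaussian average of the left-eye stripes, has these properties. We write $\chi_0=\chi_L(0)>1/\sqrt2$ and $\chi_1=\chi_R(0)$.

A *state* is a pair of measurable K weights $k_L,k_R:\Sigma\to[0,K]$. The vertical weight is $m=1-k_L-k_R$. We represent the magnocellular inputs $I_L,I_R$ and the K inputs $\hat I_L,\hat I_R$ by vectors whose inner products are their correlations. As in the analysis in [7], the two eyes are uncorrelated:
$$I_i\cdot I_j=\delta_{ij},\qquad \hat I_i\cdot\hat I_j=\hat C\delta_{ij},\qquad I_i\cdot \hat I_j=B\delta_{ij}.$$
We will have $\hat C>1>B$. The four vectors are then independent, and we choose them continuously in $\hat C$. The ceiling $K$ satisfies the following condition, which holds for all small $K$.

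**(A2)** $0<B<1$, $\ 0<K\le\frac12$, and $K(1-\sqrt2B)<(1-K)B(2\chi_0-\sqrt2)$.

The lateral interaction is the difference of Gaussians
$$J_\sigma(r)=e^{-|r|^2/2\sigma^2}-\beta e^{-\alpha|r|^2},\qquad 0<\beta<1,\quad \alpha>0 .$$
All kernels on a torus are understood to be periodized. Put $v=\chi_LI_L+\chi_RI_R$ and $u=k_L\hat I_L+k_R\hat I_R+mv$, and define
$$\mathcal H_\sigma(k)=\frac12\int_\Sigma|u|^2+\frac\varepsilon2\iint_{\Sigma^2} J_\sigma(r-r')\,u(r)\cdot u(r')\,dr\,dr'. \tag{2.1}$$

The derivatives of (2.1) in $k_L$, $k_R$ and $m$ are the inner products of $u+\varepsilon J_\sigma*u$ with $\hat I_L$, $\hat I_R$ and $v$. These are the Hebbian growth terms of [7, section 3.2.2], with the layer 4C terms $\psi_{L,R}$ omitted as in the simulations there. Subtractive normalization projects this gradient onto the constraints [17]. Thus $\mathcal H_\sigma$ is the objective that the learning rule ascends.

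### 2.2 Mathematical formulation of results

Blobs $j$ columns apart will turn out to interact with a factor $\kappa_j$, equal to $1$ for even $j$ and to a number $\kappa$ for odd $j$. As $\varepsilon\to0$ this number tends to
$$\bar\kappa=\frac{K\chi_1(\chi_0-B)}{1-B\chi_0}. \tag{2.2}$$

Let $d>0$ be the blob spacing along a column. Set $q=e^{-\alpha a^2}$ and $q_*=e^{-\alpha d^2/12}$. Summing over $j\in\mathbb Z$, write
$$\mathsf O_n(q)=\sum_{j\text{ odd}}j^nq^{j^2},\qquad \mathsf E_2(q)=\sum_{j\text{ even}}j^2q^{j^2},\qquad \gamma_1=\frac{\mathsf O_0(q)}{\mathsf O_0(q_*)} .$$
We define two thresholds, the second for $d<2\sqrt3a$:
$$\kappa_R=\frac{\mathsf E_2(q)}{\mathsf O_2(q)},\qquad \kappa_S=\frac{\mathsf E_2(q)}{\mathsf O_2(q)-\gamma_1[\mathsf O_2(q_*)-\mathsf E_2(q_*)]}. \tag{2.3}$$
We consider the lattice $\Lambda=\{(ja,(n+j\tau)d):j,n\in\mathbb Z\}$ in two cases.

**(S)** *Staggered:* $d<2\sqrt3a$, $\ \kappa_S<\kappa\le1$, and $\tau=\frac12$.

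**(R)** *Rectangular:* $-1\le\kappa<-\kappa_R$, and $\tau=0$.

**Theorem 1.** *Assume (A1) and (A2). Let $(\bar\kappa,d)$ satisfy (S) or (R), and let $\Lambda$ be the corresponding lattice. For every sufficiently small $\varepsilon>0$ there are $\rho>0$ and a choice $\hat C=\hat C_\sigma=\hat C_*+O(\sigma^2)$, with $\hat C_*>1$, that have the following property.*

*Fix any even $N_1$ and any $L\in d\mathbb N$. Suppose that $\mathcal H_\sigma(k^\sigma)\ge\sup\mathcal H_\sigma-o(\sigma^4)$ along a sequence $\sigma\to0$. Then, along a subsequence,*
$$\Big\|k_i^\sigma-K\sum_{\lambda\in\Lambda_i}\mathbf 1_{r^\sigma_\lambda+\sigma\Omega_\lambda}\Big\|_{L^1(\Sigma)}=o(\sigma^2),\qquad i=L,R. \tag{2.4}$$
*Here $\Lambda_i$ consists of the points of $\Lambda$ in $\Sigma$ that lie on the midlines of eye $i$. The centers $r^\sigma_\lambda$ lie on the midlines and converge to $\lambda+(0,y_0)$, with the same $y_0$ for all $\lambda$. Each $\Omega_\lambda$ is a bounded, connected, open set of area $\rho$, symmetric in both axes, with $\int_{\Omega_\lambda}y^2>\int_{\Omega_\lambda}x^2$.*

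The optimal gain over the state without blobs has exact order $\sigma^4$. The theorem therefore covers all states that realize this gain asymptotically, including any exact maximizers.

As $\alpha\to\infty$, (2.3) gives $\kappa_R\sim4q^3$ and $\kappa_S\sim(q/q_*)^3$. Hence, under (A1) and (A2), the theorem applies to every $B\ne\chi_0$ and every $d<2\sqrt3a$ once the inhibition has short enough range.

For a finite positive measure $\nu$ on the midlines of $\Sigma$, let $|\nu|$ be its mass. Writing $r=(ja,y)$, put
$$\mathcal I(\nu)=\iint\kappa_{j-j'}\,e^{-\alpha|r-r'|^2}\,d\nu(r)\,d\nu(r').$$
Let $Z(d)=\sum_{\lambda\in\Lambda}\kappa_je^{-\alpha|\lambda|^2}$, and define
$$A=-d^2Z'(d),\qquad h=Z(d)+dZ'(d). \tag{2.5}$$

**Theorem 2.** *Under (S) or (R) we have $A>0$ and $0<h\le1$. For every even $N_1$, every $L>0$ and every $\nu$,*
$$\mathcal I(\nu)\ \ge\ h\sum_r\nu(\{r\})^2+\frac{A|\nu|^2}{N_1L}. \tag{2.6}$$
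*If $L\in d\mathbb N$, equality holds exactly for the multiples of counting measure on a translate of $\Lambda$.*

For the last result let $X\subset a\mathbb Z\times\mathbb R$ be locally finite, and put $X_R=X\cap[-R,R]^2$. We say that $X$ has density $1/(ad)$ if $\#X_R/4R^2\to1/(ad)$. Its energy is
$$E_\varphi(X)=\liminf_{R\to\infty}\frac1{\#X_R}\sum_{r\ne r'\in X_R}\varphi(|r-r'|^2).$$
No periodicity is required, and different lines may have different densities.

**Theorem 3.** *The staggered lattice minimizes $E_\varphi$ among all $X\subset a\mathbb Z\times\mathbb R$ of density $1/(ad)$, for every completely monotone $\varphi:(0,\infty)\to[0,\infty)$, if and only if $d\le2\sqrt3a$.*

## 3 Analysis of model

### 3.1 Alignment of blobs across columns

We use the convention $\hat f(\xi)=\int f(r)e^{-2\pi i\xi\cdot r}dr$. Case (S) relies on the following result, whose proof is computer-assisted. Case (R) does not use it.

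**Triangular minorant** ([13, Lemma 6.2], restated in [14, Proposition 4.1]). *For every equilateral triangular lattice in $\mathbb R^2$ and every $\alpha>0$ there is a real radial Schwartz function $f_\triangle$ with $f_\triangle(r)\le e^{-\alpha|r|^2}$ and $\hat f_\triangle\ge0$. The first inequality is an equality at the nonzero lattice points, and the second at the nonzero points of the dual lattice.*

The cited statement has covolume one, and the general case follows by scaling.

We also need the one-dimensional minorant of Cohn and Kumar [11, Proposition 9.6]. We include a proof because we use its exact zero sets.

**Lemma 1.** *There is an even continuous $f_1(y)=O(y^{-2})$ such that $e^{-\alpha y^2}-f_1(y)$ is nonnegative and vanishes exactly on $d\mathbb Z\setminus\{0\}$. The transform $\hat f_1$ is positive for $|\xi|<1/d$ and zero elsewhere.*

*Proof.* Rescale so that $d=1$. Let $\ell_i=\lceil i/2\rceil^2$ and $P_k(y)=\prod_{i>k}(1-y^2/\ell_i)$, so that $P_0=(\sin\pi y/\pi y)^2$. By the classical formula
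$$\prod_{i>n}\Big(1-\frac{y^2}{i^2}\Big)=4^n\binom{2n}n^{-1}\int_{-1/2}^{1/2}\cos^{2n}(\pi\xi)\,e^{2\pi i\xi y}d\xi ,$$
each $P_k$ is a product of two characteristic functions. So $\hat P_k$ is a continuous probability density, positive on $(-1,1)$ and zero elsewhere.

Let $Y_i$ be independent exponential variables with rates $\ell_i$. Put $T_k=\sum_{i>k}Y_i$ and $T=T_0$. For $|y|<1$ we have $\mathbb Ee^{y^2T}=1/P_0(y)$.

The events $\{T_k\le\alpha<T_{k-1}\}$, $k\ge1$, partition $\{T>\alpha\}$. Call their probabilities $\pi_k$. On the $k$th event, lack of memory shows that $T-\alpha$ has the law of $Y_1+\dots+Y_k$. Splitting $\mathbb Ee^{y^2(T-\alpha)}$ accordingly and multiplying by $P_0$ gives
$$e^{-\alpha y^2}=\sum_{k\ge1}\pi_kP_k(y)+P_0(y)\,\mathbb E\big[e^{-y^2(\alpha-T)};\,T\le\alpha\big].$$
Both sides are entire, because $|P_k(y)|\le e^{2\pi|\operatorname{Im}y|}$. The identity therefore holds for all $y$. Since $\pi_1>0$ and $\mathbb P(T\le\alpha)>0$, the function $f_1=\sum\pi_kP_k$ has all the stated properties. ∎

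The next lemma is the key step. It splits the coupling between rows into a single-row part, a triangular-lattice part, and a positive definite remainder that vanishes on the lattice pattern.

**Lemma 2.** *If $d<2\sqrt3a$, then $0<\kappa_S<1$. Under (S) or (R),*
$$\kappa_jq^{j^2}=c_0\delta_{j0}+\gamma\, q_*^{j^2}+D_j, \tag{3.1}$$
*where $c_0>0$, $\gamma\ge0$ and $D(\theta)=\sum_jD_je^{-ij\theta}\ge0$. In case (S) the zeros of $D$ modulo $2\pi$ are exactly $0$ and $\pi$. In case (R), $\gamma=0$ and the only zero is $0$.*

*Proof.* With $z=\cos^2(\theta/2)$, Jacobi's triple product gives
$$\Theta_q(z):=\sum_jq^{j^2}e^{ij\theta}=\Theta_q(0)\prod_{n\ge1}(1+b_nz),\qquad b_n=\frac{4q^{2n-1}}{(1-q^{2n-1})^2}. \tag{3.2}$$
Write $\Theta_q=\sum_kt_k(q)z^k$. Then $t_k=t_0e_k>0$, where $e_k$ is the $k$th elementary symmetric function of the $b_n$. The Fourier series gives $t_1=2(\mathsf O_2-\mathsf E_2)$ and $\sum_{k\ge1}t_k=2\mathsf O_0$.

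*Comparison of two theta functions.* Let $d<2\sqrt3a$, so that $q<q_*$. As a function of one variable $b_n$,
$$\frac{e_{k+1}}{e_k}=\frac{e'_{k+1}+b_ne'_k}{e'_k+b_ne'_{k-1}},$$
where primes indicate that $b_n$ is omitted and $e'_{-1}=0$. This is strictly increasing in $b_n$. For $k=0$ that is clear, and for $k\ge1$ it follows from Newton's inequality $e_k'^2\ge(1+1/k)e'_{k-1}e'_{k+1}$.

Every $b_n$ increases with $q$. Raising the $b_n$ one at a time shows that $t_k(q)/t_k(q_*)$ is strictly decreasing in $k\ge0$.

The number $\gamma_1$ is a weighted mean of these ratios over $k\ge1$. Put $g_k=t_k(q)-\gamma_1t_k(q_*)$. Then $g_0>0$ and $g_1>0$, and the sequence $g_1,g_2,\dots$ changes sign once and has sum zero. Its partial sums are therefore nonnegative. For $0\le z\le1$ we obtain
$$\Theta_q-\gamma_1\Theta_{q_*}-g_0=(1-z)\sum_{k\ge1}(g_1+\dots+g_k)z^k\ \ge\ g_1z(1-z), \tag{3.3}$$
with equality at $z=0$ and $z=1$. By (2.3), $g_1=2\mathsf E_2(q)(\kappa_S^{-1}-1)$. Hence $0<\kappa_S<1$.

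*The even rows.* Let $\Theta^e(z)=\Theta^e(1-z)$ be the part of the series (3.2) with even $j$. By the product formula it has the form $\sum_ku_k\cos^{2k}\theta$ with $u_k\ge0$. Differentiating twice at $\theta=0$ gives $\sum 2ku_k=\mathsf E_2(q)$. Since $1-\cos^{2k}\theta\le k\sin^2\theta$,
$$\Theta^e(0)-\Theta^e(z)\le2\mathsf E_2(q)\,z(1-z). \tag{3.4}$$

*Case (S).* The Fourier series of $\kappa_jq^{j^2}$ is $\kappa\Theta_q+(1-\kappa)\Theta^e$. Take $\gamma=\kappa\gamma_1$ and $c_0=\kappa g_0+(1-\kappa)\Theta^e(0)$. Then $D$ vanishes at $z=0$ and $z=1$. By (3.3) and (3.4),
$$D\ge2\mathsf E_2(q)(\kappa/\kappa_S-1)\,z(1-z).$$

*Case (R).* The series is $|\kappa|\Theta_q+(1-|\kappa|)\Theta^e$, evaluated at $z=\sin^2(\theta/2)$. Let $c_0$ be its value at $z=0$. From $\Theta_q(z)-\Theta_q(0)\ge t_1z$ and (3.4) we get $D\ge2\mathsf E_2(q)(|\kappa|/\kappa_R-1)z$. ∎

**Proof of Theorem 2.** Identify the midlines with $\mathbb Z\times\mathbb R$, and put
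$$\hat F(\theta,\xi)=\sum_j\int F(j,y)e^{-ij\theta-2\pi i\xi y}dy .$$
The characters that are trivial on $\Lambda$ form the set $\Lambda^\perp=\{(2\pi\tau n,n/d):n\in\mathbb Z\}$.

In case (S) let $a_*=d/(2\sqrt3)$. The points $(ja_*,(n+j/2)d)$ form an equilateral triangular lattice, with basis $(2a_*,0)$ and $(a_*,d/2)$. Let $f_\triangle$ be its minorant, and set $F_\triangle(j,y)=f_\triangle(ja_*,y)$. Then $F_\triangle\le q_*^{j^2}e^{-\alpha y^2}$, with equality on $\Lambda\setminus\{0\}$. By Poisson summation,
$$\hat F_\triangle(\theta,\xi)=\frac1{a_*}\sum_{l\in\mathbb Z}\hat f_\triangle\Big(\frac{l+\theta/2\pi}{a_*},\xi\Big)\ge0 .$$
At $(\pi n,n/d)$ with $n\ne0$, every argument is a nonzero dual lattice point, so the sum vanishes. In case (R) put $F_\triangle=0$.

Now define
$$F(j,y)=c_0\delta_{j0}f_1(y)+\gamma F_\triangle(j,y)+D_je^{-\alpha y^2},\qquad \Delta=\kappa_jq^{j^2}e^{-\alpha y^2}-F .$$
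Lemmas 1 and 2 give
$$\Delta\ge c_0\delta_{j0}\big(e^{-\alpha y^2}-f_1\big)\ge0,\qquad \hat F\ge c_0\hat f_1(\xi)+D(\theta)\sqrt{\pi/\alpha}\,e^{-\pi^2\xi^2/\alpha}\ge0. \tag{3.5}$$
They also give $\Delta=0$ on $\Lambda\setminus\{0\}$ and $\hat F=0$ on $\Lambda^\perp\setminus\{0\}$.

The periodization of $F$ is continuous and has an absolutely convergent Fourier series. Summing over the characters of the torus, we get
$$\mathcal I(\nu)=\iint\Delta(r-r')\,d\nu\,d\nu+\frac1{N_1L}\sum_{\theta,\xi}\hat F(\theta,\xi)\,|\hat\nu(\theta,\xi)|^2 .$$
Keep only the diagonal of the integral and the zero mode of the sum. This proves (2.6) with $h=\Delta(0)$ and $A=\hat F(0)$. When $L\in d\mathbb N$, nothing is lost for counting measure on $\Lambda$.

Both constants are positive by (3.5). Also $h=1-F(0)\le1$, because $\hat F\ge0$. Applied to the lattice with spacing $d'$ in place of $d$, the inequality reads $Z(d')\ge h+A/d'$, with equality at $d'=d$. Differentiating there gives (2.5).

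Finally, suppose that $L\in d\mathbb N$ and that equality holds for some $\nu\ne0$. The strict positivity in (3.5) has three consequences.

1. The support of each row lies in one coset of $d\mathbb Z$.
2. We have $\hat\nu(\theta,\xi)=0$ whenever $|\xi|<1/d$ and $(\theta,\xi)\ne0$. So all points of each coset carry equal masses, and all rows have the same mass.
3. We have $\hat\nu(\theta,\cdot)=0$ whenever $D(\theta)>0$. So all rows coincide in case (R), and rows $j$ and $j+2$ coincide in case (S).

In case (S) it remains to find the offset $y$ between even and odd rows. It enters $\mathcal I$ only through a positive multiple of $\vartheta(y)=\sum_ne^{-\alpha(y+nd)^2}$. By Poisson summation and (3.2), $\vartheta$ is a strictly increasing function of $\cos^2(\pi y/d)$. Hence $y\equiv d/2$ modulo $d$. ∎

**Proof of Theorem 3.** Take $\kappa=1$. Inequality (2.6) holds for $d<2\sqrt3a$, and also at $d=2\sqrt3a$ by continuity of (2.5).

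Place $X_R$ in a torus with sides $2R+\sqrt R+O(1)$. The periodic images contribute $o(1)$ to $\mathcal I$. Dividing (2.6) by $\#X_R$ shows that the Gaussian energy of $X$ is at least
$$h+A/d-1=Z(d)-1 .$$
By Bernstein's theorem, $\varphi(t)$ is a positive mixture of the functions $e^{-\alpha t}$, $\alpha\ge0$. Fatou's lemma gives
$$E_\varphi(X)\ge\sum_{\lambda\in\Lambda\setminus\{0\}}\varphi(|\lambda|^2)\ge E_\varphi(\Lambda).$$
An atom of the mixture at $\alpha=0$ makes all three quantities infinite.

If $d>2\sqrt3a$, the shortest vector of $\Lambda$ has length $2a$. Replace $\tau=\frac12$ by $\frac12-\eta$, with $\eta>0$ small. Nonzero vectors with $|j|\le1$ or $|j|\ge3$ remain longer than $2a$. Those with $|j|=2$ become longer than $2a$. The new lattice has the same density and a larger minimal distance, so its Gaussian energy is lower for large $\alpha$. ∎

### 3.2 Shape of a single blob

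Let $\Gamma(r)=e^{-|r|^2/2}$, $\omega>0$ and $0<b<1$. For integrable $p:\mathbb R^2\to[0,1]$ write $|p|=\int p$, and set
$$S(p)=\frac12\int p\,(\Gamma*p)-\omega\int x^2p,\qquad s=\sup_{|p|>0}\frac{S(p)-\frac b2|p|^2}{|p|}.$$
Then
$$\mathcal J(p):=S(p)-\tfrac b2|p|^2-s|p|\le0 . \tag{3.6}$$
We call $p\ne0$ *optimal* if equality holds.

**Lemma 3.** *We have $0<s<\infty$, and optimal $p$ exist. If $|p_n|\to\rho>0$ and $\mathcal J(p_n)\to0$, then after translations in $y$ a subsequence converges in $L^1$ to an optimal $p$. Up to such a translation, every optimal $p$ is the indicator of a bounded, connected, open set $\Omega$, symmetric in both axes, with $\int_\Omega y^2>\int_\Omega x^2$.*

*Proof.* Take a centered rectangle of width $t$ in $x$ and length $l$ in $y$, with $e^{-l^2/2}>b$. Its indicator satisfies
$$S-\tfrac b2|p|^2\ge\tfrac12\big(e^{-(t^2+l^2)/2}-b\big)t^2l^2-\omega t^3l/12,$$
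which is positive for small $t$. So $s>0$. The quotient defining $s$ is at most $\min(|p|/2,\ \pi-b|p|/2)$. Thus $s$ is finite, and the masses of a maximizing sequence stay in a compact subset of $(0,\infty)$. Existence will therefore follow from the convergence statement.

*Compactness.* We use Lions's concentration–compactness argument [18]. Since $S(p_n)$ has a positive limit, $\int x^2p_n$ is bounded and $\sup\Gamma*p_n$ is bounded away from zero. So some unit square at bounded distance from the $y$-axis carries a fixed positive mass. After translations in $y$, a subsequence has a weak-$*$ limit $p$ in $L^\infty$, of mass $\rho_1\in(0,\rho]$.

Let $R_n\to\infty$ so slowly that the masses of $p_n$ in the discs of radii $R_n$ and $2R_n$ both tend to $\rho_1$. The interaction between the parts inside and outside radius $R_n$ tends to zero. Applying (3.6) to each part gives
$$s\rho+\tfrac b2\rho^2\le s\rho+\tfrac b2\big(\rho_1^2+(\rho-\rho_1)^2\big).$$
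Hence $\rho_1=\rho$, and the sequence is tight. The term containing $\Gamma$ converges and $\int x^2p$ is lower semicontinuous, so $p$ is optimal.

*Level set.* For optimal $p$ put $\phi=\Gamma*p-\omega x^2$ and $\phi_0=b|p|+s>0$. The first variation of $\mathcal J$ gives $p=1$ almost everywhere on $\{\phi>\phi_0\}$, and $p=0$ almost everywhere on $\{\phi<\phi_0\}$. The set $\{\phi=\phi_0\}$ is null because $\phi$ is analytic and nonconstant.

Thus $p=\mathbf 1_\Omega$ with $\Omega=\{\phi>\phi_0\}$. This set is bounded because $\Gamma*p$ vanishes at infinity. For the sequence above,
$$\|p_n-p\|_1=|p_n|+|p|-2\int_\Omega p_n\to0 .$$

*Symmetry.* We apply the Riesz inequality and its strict form [19, Theorems 3.7 and 3.9] to one-dimensional sections. Steiner symmetrization in $x$ does not decrease $\int p\,(\Gamma*p)$. It strictly decreases $\int x^2p$ unless it leaves $\Omega$ unchanged. Symmetrization in $y$ preserves $\int x^2p$. It strictly increases $\int p\,(\Gamma*p)$ unless it only translates $\Omega$.

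After a translation, $\phi$ is therefore even and nonincreasing in $|x|$ and in $|y|$. So $\Omega$ is symmetric and star-shaped.

*Elongation.* Comparing $\Omega$ with its rotation by a right angle gives $\int_\Omega y^2\ge\int_\Omega x^2$. If equality held, the rotated set would also be optimal. Then $\Omega$ would agree almost everywhere with $\{\Gamma*p-\omega y^2>\phi_0\}$ as well. The function $p$ would be locally constant almost everywhere off the diagonals $x^2=y^2$. That is impossible for a bounded set of positive area. ∎

### 3.3 CO blobs in layer 2/3

We now prove Theorem 1. The letters $c$ and $C$ denote positive constants independent of $\sigma$.

#### 3.3.1 $O(1)$ analysis

Put $n_i=k_i/K\in[0,1]$ and $w_i(x)=\hat I_i-v(x)$. Then $u=v+\tilde u$, where $\tilde u=K(n_Lw_L+n_Rw_R)$, and
$$\mathcal H_\sigma(k)-\mathcal H_\sigma(0)=\int G+\frac\varepsilon2\iint J_\sigma(r-r')\,\tilde u(r)\cdot\tilde u(r'), \tag{3.7}$$
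with $G=\tilde u\cdot(v+\varepsilon J_\sigma*v)+\frac12|\tilde u|^2$.

Let $U_L,U_R,U_{LR}$ be the values of $G$ at $(n_L,n_R)=(1,0),(0,1),(1,1)$. Since $n_i^2\le n_i$,
$$G\le n_L(1-n_R)U_L+n_R(1-n_L)U_R+n_Ln_RU_{LR}, \tag{3.8}$$
with equality when both $n_i$ lie in $\{0,1\}$. Direct calculation gives $U_R(x)=U_L(x-a)$ and
$$U_L=\tfrac12K^2(\hat C+1)-K+K(1-K)B\chi_L+\varepsilon\Psi_\sigma,$$
$$U_{LR}=U_L+U_R+K^2\big(1-B(\chi_L+\chi_R)\big),$$
where
$$\Psi_\sigma=K\big[(B-\chi_L)\,J_\sigma*\chi_L-\chi_R\,J_\sigma*\chi_R\big].$$
The function $\Psi_\sigma$ is even, $2a$-periodic and independent of $\hat C$. In $C^4$ it equals $\Psi_0+O(\sigma^2)$, where $\Psi_0$ is the inhibitory part.

Define $\hat C_*$ by the condition $U_L(0)=0$ at $\sigma=0$. When also $\varepsilon=0$,
$$\hat C_*=\frac{2(1-(1-K)B\chi_0)}K-1>1,\qquad U_L=-K(1-K)B(\chi_0-\chi_L).$$
In that case $U_{LR}$ is affine in $\chi_L+\chi_R\le\sqrt2$, with slope $KB(1-2K)\ge0$. By (A2) it is negative everywhere.

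Let $\bar w_j$ be $w_L(0)$ for even $j$ and $w_R(a)$ for odd $j$, evaluated at $\hat C_*$. Then $\bar w_j\cdot\bar w_{j'}=|\bar w_0|^2\kappa_{j-j'}$, with
$$\kappa=\frac{2\chi_1(\chi_0-B)}{\hat C_*+1-2B\chi_0}\in[-1,1].$$
At $\varepsilon=0$ this is (2.2). By continuity and (A1), we can fix $\varepsilon>0$ so small that the following still hold at $\sigma=0$:

- $\hat C_*>1$ and $U_{LR}<0$;
- $U_L$ has nondegenerate maxima on $2a\mathbb Z$ and is negative elsewhere;
- $(\kappa,d)$ satisfies the same case, (S) or (R), as $(\bar\kappa,d)$.

Take $A$ and $h$ from Theorem 2, and set
$$\zeta=\varepsilon K^2|\bar w_0|^2,\qquad \omega=-\frac{U_L''(0)|_{\sigma=0}}{2\zeta},\qquad b=\beta h\in(0,1).$$
Lemma 3 supplies $s$ and an optimal set $\Omega_*$. Let $\rho$ be its area, and put
$$\mu=\beta A\rho/d-s. \tag{3.9}$$
Finally, define $\hat C_\sigma$ by the linear equation $U_L(0)=\zeta\mu\sigma^2$. Then $\hat C_\sigma=\hat C_*+O(\sigma^2)$. None of these choices depends on the size of the torus.

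Choose narrow strips of fixed width around the midlines, and let $\bar x$ be the signed distance to the midline. On even strips put $(p,U)=(n_L,U_L)$, and on odd strips put $(p,U)=(n_R,U_R)$. Elsewhere put $p=0$. Let $\tilde p=n_L+n_R-p$.

For small $\sigma$, both $U_R$ and $U_{LR}-U_L$ are at most $-c$ on the even strips, and symmetrically on the odd strips. Outside the strips, $U_L$, $U_R$ and $U_{LR}$ are all at most $-c$. So (3.8) and Taylor's formula give
$$G\le pU-c\tilde p,\qquad U\le\zeta\mu\sigma^2-c\bar x^2, \tag{3.10}$$
$$U=\zeta\mu\sigma^2-\zeta\omega\bar x^2+O(\sigma^2\bar x^2+\bar x^4). \tag{3.11}$$

#### 3.3.2 $O(\sigma^4)$ analysis

Write $\mathcal G_\sigma=(\mathcal H_\sigma(k)-\mathcal H_\sigma(0))/(\zeta\sigma^4)$. Let $N=N_1L/d$ be the number of lattice sites.

*Step 1: a competitor.* Place a copy of $\sigma\Omega_*$ at every site, with weight $K$ from the eye of that column. By (3.7), (3.8) and (3.11),
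$$\mathcal G_\sigma\to N\Big[\mu\rho+S(\mathbf 1_{\Omega_*})-\frac\beta2\rho^2Z(d)\Big]=\frac{N\beta A\rho^2}{2d}=:\mathcal G_* .$$
Here we used equality in (3.6), the identity $Z(d)=h+A/d$, and (3.9). The states in Theorem 1 therefore satisfy $\liminf\mathcal G_\sigma\ge\mathcal G_*>0$.

*Step 2: concentration on the midlines.* For these states let $\mathcal M=\int(n_L+n_R)$. The excitatory part of the double integral in (3.7) is at most $C\sigma^2\mathcal M$.

The inhibitory Gaussian has positive Fourier coefficients, so its quadratic form is at least $c|\int\tilde u|^2$. This is at least $c\mathcal M^2$, because the coordinates of $\tilde u$ along $\hat I_L$ and $\hat I_R$ are $Kn_L$ and $Kn_R$. With (3.10), for small $\sigma$,
$$0\le C\sigma^2\mathcal M-c\mathcal M^2-c\int\tilde p-c\int\bar x^2p .$$
Hence
$$\mathcal M\le C\sigma^2,\qquad \int\tilde p+\int\bar x^2p\le C\sigma^4. \tag{3.12}$$

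Discard $\tilde p$ and the part of $p$ with $|\bar x|>\sigma^{1/2}$, and call what remains $p$ again. The discarded mass is $O(\sigma^3)$. Its contribution to the bound (3.10) on $G$ is nonpositive.

The function equal to $Kp\,\bar w_j$ on strip $j$, and zero elsewhere, differs from $\tilde u$ by $o(\sigma^2)$ in $L^1$. Since $J_\sigma$ is uniformly bounded, substituting it changes the double integral by $o(\sigma^4)$.

Along a subsequence, $\nu_\sigma=\sigma^{-2}p\,dr$ converges weakly to a measure $\nu$ on the midlines. Excitation between different strips is negligible. So (3.10)–(3.12) give
$$\mathcal G_\sigma\le\mu|\nu|-\frac\beta2\mathcal I(\nu)+S_\sigma+o(1), \tag{3.13}$$
where
$$S_\sigma=\sigma^{-4}\Big[\frac12\iint e^{-|r-r'|^2/2\sigma^2}p(r)p(r')-\omega\int\bar x^2p\Big].$$

*Step 3: cohesion.* Cut the strips transversally into finitely many rectangles $Q$, avoiding the atoms of $\nu$. Let $r_Q$ be a midline point of $Q$, and define $p_Q(r)=(p\mathbf 1_Q)(r_Q+\sigma r)$ on $\mathbb R^2$. Then $|p_Q|\to\nu(Q)$.

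Interactions across the cuts, including those with periodic images, tend to zero. Indeed, the kernel is bounded and is uniformly small beyond distance $\sigma^{1/2}$, while the $\nu_\sigma$-mass within that distance of the cuts tends to zero. Thus
$$S_\sigma=\sum_QS(p_Q)+o(1)=s|\nu|+\frac b2\sum_Q\nu(Q)^2+\sum_Q\mathcal J(p_Q)+o(1). \tag{3.14}$$
Use $\mathcal J\le0$, let $\sigma\to0$, and then let the lengths of the rectangles tend to zero. This gives
$$\limsup S_\sigma\le s|\nu|+\frac{\beta h}2\sum_r\nu(\{r\})^2 .$$

*Step 4: rigidity.* Insert this bound into (3.13) and apply Theorem 2. The sums over atoms cancel. By (3.9),
$$\mathcal G_*\le\limsup\mathcal G_\sigma\le\frac{\beta A}d\Big(\rho|\nu|-\frac{|\nu|^2}{2N}\Big)=\mathcal G_*-\frac{\beta A}{2Nd}\big(|\nu|-N\rho\big)^2 .$$
So $|\nu|=N\rho$, and equality holds in (2.6). By Theorem 2, $\nu$ is $\rho$ times counting measure on $\Lambda+(0,y_0)$ for some $y_0$.

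It now follows from (3.13) that $S_\sigma\to N(s\rho+b\rho^2/2)$. Choose the rectangles so that each contains exactly one site. Then (3.14) gives $\sum_Q\mathcal J(p_Q)\to0$. Every term is nonpositive, so every term tends to zero.

By Lemma 3, along a further subsequence and after translations in $y$, each $p_Q$ converges in $L^1$ to the indicator of a set $\Omega_\lambda$ with the stated properties. The centers converge to the sites because $\nu_\sigma\to\nu$. The discarded mass is $o(\sigma^2)$, so (2.4) follows. ∎

## 4 Numerical example

We first check how much the thresholds give away. For a general shift $\tau$ between consecutive rows, the lattice sum is $\sum_j\kappa_jq^{j^2}\vartheta(j\tau d)$. It is stationary at $\tau=0$ and $\tau=\frac12$, with respective second derivatives
$$d^2\vartheta''(0)(\mathsf E_2+\kappa\mathsf O_2),\qquad d^2\big(\vartheta''(0)\mathsf E_2+\kappa\vartheta''(d/2)\mathsf O_2\big).$$
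Here $\vartheta''(0)<0<\vartheta''(d/2)$. When the second derivative is negative, a nearby rational shift has lower energy, and (2.6) fails on a suitable torus. So the threshold $\kappa_R$ in Theorem 2 is sharp. The threshold $\kappa_S$ cannot be lowered below $\kappa_R|\vartheta''(0)|/\vartheta''(d/2)$.

Now take the column width of $385\,\mu$m as the unit, so that $a=1$. Following [7], use a vertical footprint of width $0.4$, an inhibitory range $(2\alpha)^{-1/2}=0.653$, and the reported blob spacing $d=550/385$. Direct evaluation gives
$$\chi_0\approx0.888,\qquad \chi_1\approx0.459,\qquad \kappa_R\approx0.1186,\qquad \kappa_S\approx0.1187 .$$
The necessary threshold for staggering is about $0.1186$, so condition (S) is nearly exact here. With $K=\frac12$, the hypotheses of Theorem 1 hold in case (S) for $0.57\le B\le0.68$, and in case (R) for $0.97\le B<1$. These values are illustrative and are not used in the proofs.

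## 5 Discussion

In the regime studied here, each feature of the blob pattern has an identifiable cause. The ceiling forces a blob to mix K input with vertical input. Such a mixture gains most where the two are best correlated, which is on the midline of a same-eye column. Excitation holds each blob together, and confinement to the midline elongates it. Inhibition equalizes the areas and orders the rows. The sign of $\chi_0-B$ decides whether blobs in adjacent columns repel or attract.

This regime differs from the simulations of [7], where $\hat C=1$ and the ranges of excitation and inhibition are comparable. With $\hat C=1$ and no active ceiling, the three pure states have the same local value in (2.1). The centering found in the zeroth-order analysis of [7] then depends on the initial conditions. Theorem 1 shows that an active ceiling makes centering a property of the objective itself. The spacing $d$ is selected by tuning $\hat C_\sigma$, so we do not predict its measured value.

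The learning rule also has many stationary states that are not optimal. Consider any fixed number of disjoint saturated blobs of size $O(\sigma)$, each on a midline of its own eye. The derivative of (3.7) in $n_L$ is
$$U_L+K^2(w_L\cdot w_R)\,n_R+K^2|w_L|^2\big(n_L-\tfrac12\big)+O(\sigma^2),$$
and symmetrically for $n_R$. By section 3.3.1 it pushes every weight strictly against the bound it occupies. Such a state is stationary, and remains so after small changes in the correlations or the OD map. This is consistent with the fixed blob positions seen under monocular deprivation in [7]. It also means that learning can stop at an irregular pattern.

Three questions remain open. The first is whether the optimal states are exactly periodic for small positive $\sigma$, as in [16]. The second is which patterns are optimal when $\kappa$ lies between the two thresholds. The third is how the lattice responds to curved and branching columns.
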